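# A Hardy-type criterion for strong convergence of the inertial viscosity-proximal gradient method in Hilbert space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial viscosity-proximal gradient method of Jolaoso, Abass and Mewomo seeks a minimizer of a composite convex function which is also a fixed point of a demimetric mapping $T$, with $I-T$ demiclosed at zero. Its convergence theorem requires the inertial step to be $o(\alpha_n)$, where $\alpha_n\to0$, $\sum\alpha_n=\infty$, is the viscosity sequence. We replace this requirement by an exact criterion. Fix $\{\alpha_n\}$ and time-dependent bounds for the inertia, the relaxation and the strong quasi-nonexpansiveness constant of the inner step. The bounds must be uniformly nondegenerate, but need not be monotone, periodic or convergent. We prove that all admissible runs within these bounds, on all consistent problems, converge strongly if and only if an explicit discrete Hardy inequality holds up to a potential whose square is negligible against $\{\alpha_n\}$. When the other two bounds are constant, the inertia may vary arbitrarily up to $\beta_*+o(\sqrt{\alpha_n})$ for an explicit $\beta_*>0$. For nonincreasing $\{\alpha_n\}$, the $o$ cannot be replaced by $O$.

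*2020 Mathematics Subject Classification:* primary 47J25; secondary 47H09, 47B36, 65K10.

*Key words and phrases:* proximal gradient algorithm, demimetric mapping, inertial algorithm, viscosity approximation, discrete Hardy inequality.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Let $T\colon D(T)\to H$ have a closed convex domain and a nonempty fixed point set $F(T)$. Following Takahashi [17], $T$ is called *$\delta$-demimetric*, where $\delta<1$, if

$$\langle x-p,x-Tx\rangle\ge\frac{1-\delta}{2}\|x-Tx\|^2,\qquad x\in D(T),\ p\in F(T).\tag{1.1}$$

The case $\delta=0$ gives the quasi-nonexpansive mappings. We write $\hat F(T)$ for the set of weak limits of sequences $\{x_n\}\subset D(T)$ with $x_n-Tx_n\to0$.

We are concerned with the problem

$$\text{minimize }\ g(x)+h(x),\tag{1.2}$$

where $g\colon H\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $L>0$, and $h$ is proper, convex and lower semicontinuous. Its solution set is denoted by $\Omega$.

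In general, the proximal gradient method for (1.2) converges only weakly. Strong convergence can be enforced by the viscosity term of Moudafi [13], or by its variant with a strongly positive operator due to Marino and Xu [11]. Jolaoso, Abass and Mewomo [9] combined this device with inertia in the algorithm

$$\begin{cases}y_n=x_n+\beta_n(x_n-x_{n-1}),\\ u_n=(1-w_n)y_n+w_n\operatorname{prox}_{\gamma_nh}(y_n-\gamma_n\nabla g(y_n)),\\ z_n=(1-\lambda_n)u_n+\lambda_nTu_n,\\ x_{n+1}=P_C\big(\alpha_n\xi f(x_n)+\theta_nx_n+((1-\theta_n)I-\alpha_nB)z_n\big),\qquad n\ge1.\end{cases}\tag{1.3}$$

Here $f$ is a Meir–Keeler contraction, $B$ is strongly positive with coefficient $\tau$, and $0<\xi<\tau/2$. Their main result [9, Theorem 3.2] asserts strong convergence to a point of $\Omega\cap F(T)$. It assumes that this set is nonempty, that $\hat F(T)=F(T)$, that $w_n,\gamma_n,\lambda_n$ obey the usual restrictions, and that

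- (C1) $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;
- (C2) $\beta_n\|x_n-x_{n-1}\|=o(\alpha_n)$.

Condition (C2) is common in the subject; see also [18]. It involves the iterates, and it makes the inertial step an error of lower order than the viscosity step.

Conditions on the parameters alone go back to Alvarez and Attouch [2], who proved weak convergence of the inertial proximal point method for nondecreasing $\beta_n\le\beta<1/3$. Their result was extended by Attouch and Cabot [3], Dong [7], Maulén, Fierro and Peypouquet [12], and Cortild and Peypouquet [6]. For constant inertia $\beta$ and a quasi-nonexpansive mapping relaxed by $1/(1+\nu)$, the weak convergence condition of [12] reads

$$\beta(1+\beta)<\nu(1-\beta)^2.\tag{1.4}$$

Shehu, Li and Dong [16] obtained strong convergence of a Halpern-type projection method with nondecreasing inertia below $1/3$. For (1.2) without a fixed point constraint, Shehu [15] recently combined Nesterov's momentum with strong convergence to the minimum norm solution. All of these results give sufficient conditions.

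This raises the question of exactly how much inertia (1.3) can carry for a given viscosity sequence. We prescribe an upper bound $a_n$ for $1-\theta_n$, an upper bound $b_n$ for $\beta_n$, and a constant $\nu_n$ of strong quasi-nonexpansiveness for the step $y_n\mapsto z_n$. These sequences are arbitrary, subject to the nondegeneracy condition (3.1), and they define a tridiagonal quadratic form $Q$. Theorem 3.5 states that every admissible run on every consistent problem converges strongly **if and only if** there is a sequence $W_n\ge0$ such that

$$Q(\varphi)+\sum_nW_n\varphi_n^2\ge0\quad\text{for all finitely supported }\varphi,\qquad \sup_{M\le N}\sum_{n=M}^N(W_n^2-\eta\alpha_n)<\infty\quad\text{for all }\eta>0.$$

To our knowledge, no necessary and sufficient condition of this kind has been published. The theorem contains the result of [9], once a missing hypothesis on $\theta_n$ is supplied (Remark 3.9).

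The main point of the proof is that the defect $W_n$ enters through its square. An orbit on which the energy estimate is nearly an equality must move almost along a straight line, and it must also turn around the solution. These requirements conflict, and the conflict produces a dissipation of fourth order. A construction with plane rotations shows that the order four is exact.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, and $t_+=\max\{t,0\}$. The following facts can be found in [4]. The metric projection satisfies

$$\|P_Cx-p\|^2\le\|x-p\|^2-\|x-P_Cx\|^2,\qquad x\in H,\ p\in C.\tag{2.1}$$

The gradient $\nabla g$ is $1/L$-inverse strongly monotone. The graph of $\partial(g+h)=\nabla g+\partial h$ is sequentially weak-strong closed. A variational inequality with a Lipschitz, strongly monotone operator on a nonempty closed convex set has exactly one solution.

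The set $F(T)$ of a demimetric mapping is closed and convex, because it consists of the $p\in D(T)$ that satisfy (1.1) for all $x$.

We shall also use a consequence of Minkowski's inequality. If $0\le q<1$, $p_{M-1}=0$ and $|p_n|\le q|p_{n-1}|+r_n$ with $r_n\ge0$, then

$$\sum_{n=M}^N|p_n|^s\le(1-q)^{-s}\sum_{n=M}^Nr_n^s,\qquad s\ge1.\tag{2.2}$$

From now on, $\{\alpha_n\}\subset(0,1]$ satisfies (C1).

**Definition 2.1.** A sequence $\zeta_n\ge0$ is *negligible* if

$$\sup_{M\le N}\sum_{n=M}^N(\zeta_n-\eta\alpha_n)<\infty\qquad\text{for every }\eta>0.$$

Negligible sequences are bounded and form a convex cone. This cone contains the summable sequences and those which are $o(\alpha_n+\alpha_{n+1})$. Shifting a bounded sequence by $j$ places changes its sums over intervals by $O(j)$. Together with the Cauchy–Schwarz inequality, this shows that for $0<q<1$,

$$\{W_n^2\}\text{ is negligible}\quad\Longrightarrow\quad\Big\{\Big(\sum_{j\ge0}q^jW_{n+j}\Big)^2\Big\}\text{ is negligible}.\tag{2.3}$$

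The next lemma is a variant of a lemma of Xu [19].

**Lemma 2.2.** *Let $E_n\ge0$ satisfy $E_{n+1}\le(1-2c\alpha_n+\zeta_n)E_n+\rho_n$ for large $n$, where $c>0$, $\{\zeta_n\}$ is negligible and $0\le\rho_n=o(\alpha_n+\alpha_{n+1})$. Then $E_n\to0$.*

**Proof.** Put $A_{k,n}=\exp(-c\sum_{j=k+1}^n\alpha_j)$. By $1+t\le e^t$ and Definition 2.1, there are $K$ and $n_0$ with

$$E_{n+1}\le KA_{n_0-1,n}E_{n_0}+K\sum_{k=n_0}^nA_{k,n}\rho_k.$$

For each $k$ we have $A_{k,n}\to0$. Comparison with $\int_0^\infty e^{-ct}\,dt$ gives $\sum_{k\le n}A_{k,n}(\alpha_k+\alpha_{k+1})\le2e^c/c$. Hence the right side tends to zero. □

**Lemma 2.3.** *Let $a,\pi'>0$ and $b,c\ge0$. Put $m=ab$, $\pi=a+m\pi'$, $\mu=1-a/\pi$ and $e=a-1+\mu(a+m)$. If $x'=x+a(z-x)$ and $y'=x'+b(x'-x)$, then*

$$\pi'\|y'\|^2+(1-\pi')\|x'\|^2+\pi'c\|y'-x'\|^2=\pi\|z\|^2+(1-\pi)\|x\|^2+\pi(e+\mu mc)\|z-x\|^2.$$

**Proof.** With $v=z-x$, both sides equal $\|x\|^2+2\pi\langle x,v\rangle+[a^2+\pi'm(2a+m+mc)]\|v\|^2$. □

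## 3. Main result

A *problem* consists of $H,C,g,h$ as above and the following data:

- a $\delta$-demimetric mapping $T$ with $\hat F(T)=F(T)$ and $\Gamma:=C\cap\Omega\cap F(T)\ne\emptyset$;
- a nonexpansive mapping $f\colon C\to H$, for instance a Meir–Keeler contraction;
- a bounded linear operator $B$ on $H$ with $\langle Bx,x\rangle\ge\tau\|x\|^2$, and a number $\xi$ with $0<\xi<\tau$.

The operator $G=B-\xi f$ is Lipschitz and $(\tau-\xi)$-strongly monotone. Hence there is exactly one $\bar x\in\Gamma$ with $\langle G\bar x,\bar x-y\rangle\le0$ for all $y\in\Gamma$. Equivalently, $\bar x=P_\Gamma(I-B+\xi f)\bar x$.

Fix positive sequences $\{a_n\},\{b_n\},\{\nu_n\}$, called the *bounds*, and put $m_n=a_nb_{n+1}$. We assume that for some $\kappa\in(0,1)$ and all $n$,

$$a_n\le1,\qquad m_n\le1-\kappa,\qquad a_n+m_n\ge1+\kappa,\qquad\kappa\le\nu_n\le1/\kappa.\tag{3.1}$$

The third inequality says that the bounds allow $y_{n+1}$ to be extrapolated beyond $z_n$. When $a_n\equiv1$, the second and third inequalities just keep $b_{n+1}$ away from $1$ and $0$. Define

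$$\pi_n=a_n+m_na_{n+1}+m_nm_{n+1}a_{n+2}+\cdots,\qquad\mu_n=1-\frac{a_n}{\pi_n},\qquad e_n=a_n-1+\mu_n(a_n+m_n).\tag{3.2}$$

Then $\pi_n=a_n+m_n\pi_{n+1}$ and $\mu_n=m_n\pi_{n+1}/\pi_n$. Using also $\pi_n-1=(a_n+m_n-1)+m_n(\pi_{n+1}-1)$, we obtain

$$m_n\ge\kappa,\qquad a_n\ge2\kappa,\qquad1+\kappa\le\pi_n\le1/\kappa,\qquad\kappa^2\le\mu_n<1.$$

For a finitely supported real sequence $\varphi=\{\varphi_n\}_{n\ge1}$, with the convention $m_0\varphi_0=0$, let

$$Q(\varphi)=\sum_{n\ge1}\pi_n\big[\nu_n(\varphi_n-m_{n-1}\varphi_{n-1})^2-e_n\varphi_n^2\big].$$

We call a sequence $W_n\ge0$ a *Hardy potential* if $Q(\varphi)+\sum_nW_n\varphi_n^2\ge0$ for all such $\varphi$. Finally, put

$$\Lambda(M,N)=\max\Big\{-Q(\varphi)-\sum_n\varphi_n^4:\ \operatorname{supp}\varphi\subset[M,N]\Big\}.\tag{3.3}$$

Below, $K$ denotes positive constants which may change from line to line. Neither they nor the constants in $O(\cdot)$ depend on $n$, $M$ or $N$.

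We need four lemmas. The first is essentially known; see [8] for step sizes up to $4/L$.

**Lemma 3.1.** *In (1.3), suppose that $w_n,\gamma_n,\lambda_n>0$ and that*

$$\nu_n'=\frac{2-\gamma_nL/2-w_n}{w_n}>0,\qquad\nu_n''=\frac{1-\delta-\lambda_n}{\lambda_n}>0.$$

*Then, for every $p\in\Gamma$,*

$$\|y_n-p\|^2-\|z_n-p\|^2\ge\nu_n'\|u_n-y_n\|^2+\nu_n''\|z_n-u_n\|^2\ge\frac{\nu_n'\nu_n''}{\nu_n'+\nu_n''}\|z_n-y_n\|^2.$$

**Proof.** Let $p_n=\operatorname{prox}_{\gamma_nh}(y_n-\gamma_n\nabla g(y_n))$. The monotonicity of $\partial h$ and the inverse strong monotonicity of $\nabla g$ give

$$\langle y_n-p_n,p_n-p\rangle\ge\gamma_n\langle\nabla g(y_n)-\nabla g(p),p_n-p\rangle\ge-\frac{\gamma_nL}{4}\|y_n-p_n\|^2.$$

Thus $\langle y_n-p,y_n-p_n\rangle\ge(1-\gamma_nL/4)\|y_n-p_n\|^2$. Expanding the square yields $\|u_n-p\|^2\le\|y_n-p\|^2-\nu_n'\|u_n-y_n\|^2$. In the same way, (1.1) yields $\|z_n-p\|^2\le\|u_n-p\|^2-\nu_n''\|z_n-u_n\|^2$. The last assertion follows from the Cauchy–Schwarz inequality. □

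**Lemma 3.2.** *The following hold, with $K$ depending only on $\kappa$.*

(a) *Every maximizer $\varphi$ in (3.3) satisfies $|\varphi_n|\le K$ and $-Q(\varphi)=2\sum_n\varphi_n^4=2\Lambda(M,N)$.*

(b) *Every Hardy potential satisfies $4\Lambda(M,N)\le\sum_{n=M}^NW_n^2$.*

(c) *There is a Hardy potential with $\sum_{n=M}^NW_n^2\le4\Lambda(M,N)+K$ for all $M\le N$.*

**Proof.** (a) A maximizer satisfies

$$\partial_nQ(\varphi)+4\varphi_n^3=0,\qquad M\le n\le N.\tag{3.4}$$

At an index where $|\varphi_n|$ is largest, this gives $|\varphi_n|^3\le K|\varphi_n|$. Multiplying (3.4) by $\varphi_n$ and summing gives the identities.

(b) This follows from $W_n\varphi_n^2-\varphi_n^4\le W_n^2/4$.

(c) Let $\varphi$ be a maximizer for $[1,J]$, let $\psi$ be supported in $[1,J]$, and let $s>0$. The off-diagonal coefficients of $Q$ are nonpositive, so the Cauchy–Schwarz inequality gives

$$Q\big(\sqrt{\varphi^2+s\psi^2}\big)\le Q(\varphi)+sQ(\psi).$$

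This is the familiar convexity in the density; compare [5]. The maximality of $\varphi$ now implies $Q(\psi)+2\sum\varphi_n^2\psi_n^2+s\sum\psi_n^4\ge0$, and we may let $s\to0$.

Next, let $\varphi'$ be the restriction of $\varphi$ to an interval $[M,N]\subset[1,J]$. Multiply (3.4) by $\varphi_n$ and sum over this interval. The two boundary terms are bounded by (a), so $Q(\varphi')+2\sum_{n=M}^N\varphi_n^4=O(1)$. Therefore

$$\sum_{n=M}^N\varphi_n^4=-Q(\varphi')-\sum_{n=M}^N\varphi_n^4+O(1)\le\Lambda(M,N)+K.$$

Take for $\{W_n\}$ a pointwise limit of $\{2\varphi_n^2\}$ along a subsequence $J\to\infty$. □

The passage from a nonnegative tridiagonal form to a Riccati recursion is classical [1]. We need it with uniform bounds.

**Lemma 3.3.** *Suppose that some Hardy potential has a negligible square. Then there are $\kappa_1>0$, a bounded sequence $\{c_n\}$ and a sequence $U_n\ge0$ with negligible square such that, for $n\ge2$,*

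$$c_n\ge\pi_n-1+\kappa_1,\qquad e_n+\mu_nm_nc_{n+1}\le\frac{\nu_nc_n}{\nu_n+c_n}+U_n.\tag{3.5}$$

**Proof.** Let $\{W_n\}$ be the potential. Put $V_n=W_n/\pi_n$ and

$$Q_n(\varphi)=\sum_{k\ge n}\pi_k(e_k-V_k)\varphi_k^2-\sum_{k>n}\pi_k\nu_k(\varphi_k-m_{k-1}\varphi_{k-1})^2.$$

The Hardy inequality, applied to sequences vanishing before $n$, gives $Q_n(\varphi)\le\pi_n\nu_n\varphi_n^2$. Hence there is $\chi_n\le\nu_n$ with $\sup\{Q_n(\varphi):\varphi_n=t\}=\pi_n\chi_nt^2$ for all real $t$. Separating the first term of $Q_n$, we find

$$\pi_n\chi_n=\pi_n(e_n-V_n)+\pi_{n+1}\sup_t\big[\chi_{n+1}t^2-\nu_{n+1}(t-m_n)^2\big].$$

The supremum is finite and $m_n>0$, so $\chi_{n+1}<\nu_{n+1}$. For $n\ge2$, put $c_n=\nu_n\chi_n/(\nu_n-\chi_n)$. Then $c_n>-\nu_n$ and $\chi_n=\nu_nc_n/(\nu_n+c_n)$. The supremum equals $m_n^2c_{n+1}$, so

$$\chi_n+V_n=e_n+\mu_nm_nc_{n+1}.\tag{3.6}$$

In particular, $\{c_n\}$ is bounded.

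Put $\ell_n=c_n+1-\pi_n$. Since $e_n+\mu_nm_n(\pi_{n+1}-1)=\pi_n-1$, equation (3.6) becomes

$$\ell_n=\frac{c_n^2}{\nu_n+c_n}-V_n+\mu_nm_n\ell_{n+1}.$$

Iteration gives $\ell_n\ge c_n^2/K-\widetilde W_n$, where $\widetilde W_n=\sum_{j\ge0}(1-\kappa)^jW_{n+j}$. It follows that $c_n\ge\kappa-\widetilde W_n$. By these two inequalities, there is $\kappa_1\in(0,1)$ such that $\widetilde W_n\le\kappa_1$ implies $\ell_n\ge\kappa_1$.

At every index with $\widetilde W_n>\kappa_1$, redefine $c_n$ to be $\pi_n$. The first inequality in (3.5) now holds. If neither $c_n$ nor $c_{n+1}$ was changed, the second holds with $V_n$ in place of $U_n$. Otherwise it holds with a constant in place of $U_n$, while $\widetilde W_n\ge(1-\kappa)\kappa_1$. So we may take $U_n=K\widetilde W_n$, whose square is negligible by (2.3). □

The last lemma shows that $\Lambda$ measures the growth of actual orbits. With $\lambda_n=1/(1+\nu_n)$ and multipliers $|\omega_n|\le1$, consider the recursion in $\mathbb C$

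$$\begin{gathered}y_n=x_n+b_n(x_n-x_{n-1}),\qquad z_n=(1-\lambda_n+\lambda_n\omega_n)y_n,\\ x_{n+1}=(1-a_n)x_n+(a_n-\tau\alpha_n)z_n+\tau\alpha_np.\end{gathered}\tag{3.7}$$

**Lemma 3.4.** *There are $\kappa_2,K_0>0$, depending only on $\kappa$, with the following property. If $0<\tau\le\kappa_2$ and $2\le M\le N$, then for suitable $\omega_M,\dots,\omega_{N+1}$ of modulus one, the solution of (3.7) with $p=0$ and $x_{M-1}=x_M=1$ satisfies*

$$\log|x_{N+2}|^2\ge\kappa_2\Lambda(M,N)-K_0\tau\sum_{n=M}^N\alpha_n-K_0.$$

**Proof.** All constants in this proof depend only on $\kappa$, and all sums run over $M\le n\le N+1$. Let $s>0$ be small, let $\tau\le s^2$, and let $\varphi$ be $s$ times a maximizer in (3.3). Put

$$t_n=\varphi_n-m_{n-1}\varphi_{n-1},\qquad\omega_n=\frac{1+(1+\nu_n)it_n/2}{1-(1+\nu_n)it_n/2},\qquad\alpha_n'=\tau\alpha_n,\qquad\mathcal S=\sum(\varphi_n^4+\alpha_n').$$

By Lemma 3.2(a), $|\varphi_n|+|t_n|\le Ks$. Clearly $\sum t_n^4\le K\mathcal S$.

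Write $\psi_n=(z_n-x_n)/x_n$, and set $\psi_{M-1}=\alpha_{M-1}'=0$. As long as $\psi_{n-1}$ is small, $x_n\ne0$ and

$$\frac{y_n}{x_n}=1+\frac{m_{n-1}\psi_{n-1}}{1+a_{n-1}\psi_{n-1}}+O(\alpha_{n-1}'),\qquad1+\psi_n=\Big(1+\frac{it_n}{1-(1+\nu_n)it_n/2}\Big)\frac{y_n}{x_n}.\tag{3.8}$$

Consequently

$$\psi_n=m_{n-1}\psi_{n-1}+it_n+P_n(\psi_{n-1},it_n)+O\big(|\psi_{n-1}|^3+|t_n|^3+\alpha_{n-1}'\big),\tag{3.9}$$

where $P_n$ is a homogeneous quadratic polynomial with bounded *real* coefficients. We draw three conclusions from (3.9), using (2.2) each time.

First, $|\psi_n|\le(1-\kappa/2)|\psi_{n-1}|+K(|t_n|+\alpha_{n-1}')$. For small $s$, induction gives $|\psi_n|\le Ks$, so the expansions remain valid. Moreover $\sum|\psi_n|^4\le K\mathcal S$.

Second, the error $\varrho_n=\psi_n-i\varphi_n$ satisfies

$$\varrho_n=m_{n-1}\varrho_{n-1}+O\big(|\psi_{n-1}|^2+t_n^2+\alpha_{n-1}'\big),$$

so $\sum|\varrho_n|^2\le K\mathcal S$.

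Third, $P_n(i\varphi_{n-1},it_n)$ is real. Therefore

$$\operatorname{Im}\varrho_n=m_{n-1}\operatorname{Im}\varrho_{n-1}+O\big(|\varrho_{n-1}|(|\psi_{n-1}|+|\varphi_{n-1}|+|t_n|)+|\psi_{n-1}|^3+|t_n|^3+\alpha_{n-1}'\big),$$

and Young's inequality gives $\sum|\operatorname{Im}\varrho_n|^{4/3}\le K\mathcal S$. Combining these estimates, we get

$$\sum\big||\psi_n|^2-\varphi_n^2\big|\le\sum\big(2|\varphi_n||\operatorname{Im}\varrho_n|+|\varrho_n|^2\big)\le K\mathcal S.\tag{3.10}$$

Now put $\vartheta_n=|y_n/x_n|^2-1$ and

$$\mathcal E_n=\pi_n|y_n|^2+(1-\pi_n)|x_n|^2=|x_n|^2(1+\pi_n\vartheta_n).$$

By (3.8), $\vartheta_n=O(|\varrho_{n-1}|+|\psi_{n-1}|^2+\alpha_{n-1}')$. Hence $\sum\vartheta_n^2\le K\mathcal S$, and for small $s$ we have $\frac12|x_n|^2\le\mathcal E_n\le2|x_n|^2$ when $M\le n\le N+2$.

Since $|\omega_n|=1$, we have $|z_n|^2=|y_n|^2-\nu_n|z_n-y_n|^2$. Lemma 2.3 with $c=0$ gives

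$$\mathcal E_{n+1}-\mathcal E_n=\pi_n\big(e_n|z_n-x_n|^2-\nu_n|z_n-y_n|^2\big)+O(\alpha_n'|x_n|^2).$$

As $|z_n-y_n|^2=|y_n|^2(t_n^2+O(t_n^4))$, it follows that

$$\log\frac{\mathcal E_{n+1}}{\mathcal E_n}=\pi_n(e_n|\psi_n|^2-\nu_nt_n^2)+O\big(\vartheta_n^2+|\psi_n|^4+t_n^4+\alpha_n'\big).$$

Sum this identity, and use $\mathcal E_M=1$, (3.10) and Lemma 3.2(a). The result is

$$\log\mathcal E_{N+2}\ge-Q(\varphi)-K\mathcal S=(2s^2-Ks^4)\Lambda(M,N)-K\tau\sum\alpha_n.$$

Fix $s$ so small that also $Ks^2\le1$, and take $\kappa_2=s^2$. □

A *run* is a sequence generated by (1.3) for some problem, with $x_0\in H$, $x_1\in C$, $\beta_n\ge0$, $\theta_n\in[0,1)$ and $w_n,\gamma_n,\lambda_n>0$. It is understood that $u_n\in D(T)$, which is automatic when $D(T)=H$. The parameters may depend on the iterates. A run is *admissible* if

- (A1) $\liminf w_n>0$, $\liminf\gamma_n>0$ and $\limsup(w_n+\gamma_nL/2)<2$;
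- (A2) $0<\liminf\lambda_n\le\limsup\lambda_n<1-\delta$;
- (A3) $\limsup\theta_n<1$, and $1-\theta_n\le a_n$ for large $n$;
- (A4) $\|z_n-p\|^2\le\|y_n-p\|^2-\nu_n\|z_n-y_n\|^2$ for large $n$ and all $p\in\Gamma$;
- (A5) $(\beta_n-b_n)_+\|x_n-x_{n-1}\|=o(\alpha_n)$.

The last two conditions can be guaranteed in advance. Condition (A5) holds whenever $\beta_n\le b_n$. By Lemma 3.1, under (A1) and (A2), condition (A4) holds whenever

$$\frac1{\nu_n}\ge\frac{w_n}{2-\gamma_nL/2-w_n}+\frac{\lambda_n}{1-\delta-\lambda_n}\qquad\text{for large }n.\tag{3.11}$$

**Theorem 3.5.** *Let $\{\alpha_n\}\subset(0,1]$ satisfy (C1), and let the bounds satisfy (3.1). The following statements are equivalent.*

(i) *For every problem, every admissible run converges strongly to $\bar x=P_\Gamma(I-B+\xi f)\bar x$.*

(ii) *There is a Hardy potential $\{W_n\}$ such that $\{W_n^2\}$ is negligible.*

(iii) *For every $\eta>0$,*

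$$\sup_{M\le N}\Big\{\Lambda(M,N)-\eta\sum_{n=M}^N\alpha_n\Big\}<\infty.$$

*If they fail, there is an unbounded admissible run with $\beta_n=b_n$ and $\theta_n=1-a_n$. In this run $C=H=\ell^2$, $g=h=0$, $f$ is constant, $B=\tau I$, $\xi=\tau/4$, and $T$ is continuous and quasi-nonexpansive.*

**Proof.** Statements (ii) and (iii) are equivalent by Lemma 3.2(b), (c).

**(ii) implies (i).** Fix an admissible run. We consider only large $n$, and constants may depend on the run. The symbol $o_n$ stands for nonnegative sequences that are $o(\alpha_n+\alpha_{n+1})$. Take $c_n,U_n$ from Lemma 3.3 and put

$$k_n=\frac{c_n}{\nu_n+c_n},\qquad\chi_n=\nu_nk_n=c_n(1-k_n).$$

Both $k_n$ and $1-k_n$ are bounded away from zero.

*Step 1: the energy.* Put $\hat a_n=1-\theta_n$, $\hat b_n=\min\{\beta_n,b_n\}$ and $\hat m_n=\hat a_n\hat b_{n+1}$. Define $\hat\pi_n,\hat\mu_n,\hat e_n$ from these numbers by (3.2). Weights built in this way from future inertial parameters were used by Attouch and Cabot [3]. We have $\hat a_n\le\hat\pi_n\le\pi_n$, so $\hat\pi_n$ is bounded away from zero. With $s_n=1+\hat b_{n+1}\hat\pi_{n+1}$, we also have $0\le\hat\mu_n=1-1/s_n\le\mu_n$. Set

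$$A_n=\hat a_n+\hat m_n(1+c_{n+1}),\qquad F_n=\hat e_n+\hat\mu_n\hat m_nc_{n+1}=\hat a_n-1+\hat\mu_nA_n.$$

By (3.5),

$$\sigma_n:=\chi_n+U_n-F_n\ge(a_n-\hat a_n)+\mu_n(m_n-\hat m_n)\ge\kappa^2(a_n+m_n-\hat a_n-\hat m_n)\ge0.\tag{3.12}$$

Write $d_n=y_n-x_n$, $r_n=z_n-y_n$ and $v_n=z_n-x_n=d_n+r_n$. Our energy is

$$\begin{aligned}\Psi_n&=\hat\pi_n\|y_n-\bar x\|^2+(1-\hat\pi_n)\|x_n-\bar x\|^2+\hat\pi_nc_n\|d_n\|^2\\&=\|x_n-\bar x+\hat\pi_nd_n\|^2+\hat\pi_n(1+c_n-\hat\pi_n)\|d_n\|^2.\end{aligned}$$

Since $1+c_n-\hat\pi_n\ge\kappa_1$, it is comparable to $\|x_n-\bar x\|^2+\|d_n\|^2$. Put $R_n=\sqrt{\Psi_n}$. By (A4), $\|v_n\|+\|r_n\|\le KR_n$. Finally, let

$$S_n=\|y_n-\bar x\|^2-\|z_n-\bar x\|^2-\nu_n\|r_n\|^2\ge0,\qquad D_n=\hat\pi_n\big[S_n+(\nu_n+c_n)\|r_n-k_nv_n\|^2\big].$$

As $D_n\le K\Psi_n$, there is $\kappa_3\in(0,\frac12]$ such that $E_n:=\Psi_n-\kappa_3D_n$ satisfies $\frac12\Psi_n\le E_n\le\Psi_n$.

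*Step 2: one iteration.* We have $x_{n+1}=P_Cq_n$, where

$$q_n=x_n+\hat a_nv_n-\alpha_n(Gx_n+Bv_n),\qquad\|Gx_n+Bv_n\|\le K(1+R_n).\tag{3.13}$$

Let $\Phi_n(x)$ be the value of $\Psi_{n+1}$ when $(x_{n+1},y_{n+1})$ is replaced by $(x,\,x+\hat b_{n+1}(x-x_n))$. Expansion gives

$$\Phi_n(x)=s_n\|x-\bar x\|^2-(s_n-1)\|x_n-\bar x\|^2+(s_n-1)\big(1+\hat b_{n+1}(1+c_{n+1})\big)\|x-x_n\|^2.$$

Let $\varepsilon_n$ denote the left side of (A5). Then $\Psi_{n+1}\le\Phi_n(x_{n+1})+K\varepsilon_{n+1}(1+R_n)$. Both $\bar x$ and $x_n$ lie in $C$, and $s_n\ge1$. So (2.1) gives

$$\Phi_n(x_{n+1})\le\Phi_n(q_n)-\|q_n-x_{n+1}\|^2.$$

The gradient of $\Phi_n$ at $x_n+\hat a_nv_n$ is $2s_n(x_n-\bar x)+O(\|v_n\|)$. Thus (3.13) gives

$$\Phi_n(q_n)\le\Phi_n(x_n+\hat a_nv_n)-2s_n\alpha_n\langle Gx_n,x_n-\bar x\rangle+K\alpha_n\|v_n\|(1+R_n)+K\alpha_n^2(1+\Psi_n).$$

By Lemma 2.3 and the identity $\nu_n\|r_n\|^2+c_n\|d_n\|^2=\chi_n\|v_n\|^2+(\nu_n+c_n)\|r_n-k_nv_n\|^2$,

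$$\begin{aligned}\Phi_n(x_n+\hat a_nv_n)&=\hat\pi_n\|z_n-\bar x\|^2+(1-\hat\pi_n)\|x_n-\bar x\|^2+\hat\pi_nF_n\|v_n\|^2\\&=\Psi_n-D_n+\hat\pi_n(U_n-\sigma_n)\|v_n\|^2.\end{aligned}$$

Define $\Delta_n\ge0$ and $Y_n$ by

$$\begin{aligned}\Delta_n^2&=D_n+D_{n+1}+\|q_n-x_{n+1}\|^2+\hat\pi_n\sigma_n\|v_n\|^2+\alpha_n^2(1+\Psi_n)+\varepsilon_{n+1}^2,\\ Y_n&=(\|v_n\|+\|d_n\|)(1+R_n)+\langle G\bar x,\bar x-x_n\rangle_+.\end{aligned}$$

We combine the preceding estimates with the strong monotonicity of $G$ and the bound $\|x_n-\bar x\|^2\ge\Psi_n-KR_n\|d_n\|$. For a fixed constant $K_1$, this yields

$$E_{n+1}\le E_n-\kappa_3\Delta_n^2+K_1U_n\|v_n\|^2-2(\tau-\xi)\alpha_n\Psi_n+K_1\alpha_nY_n+o_n(1+\Psi_n).\tag{3.14}$$

*Step 3: the fourth-order dissipation.* We claim that

$$\|v_n\|^2\le KR_n\Delta_n.\tag{3.15}$$

Since $\|v_n\|\le KR_n$, this is clear if $\Delta_n\ge R_n$. It is also clear if $\sigma_n\ge\kappa^3/4$, for then $\|v_n\|\le K\Delta_n$. Assume that neither holds. By (3.1) and (3.12),

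$$\hat m_n\ge\hat a_n+\hat m_n-1\ge3\kappa/4.$$

The definition of $\Delta_n$ and (3.13) give

$$x_{n+1}=x_n+\hat a_nv_n+O(\Delta_n),\qquad d_{n+1}=\hat m_nv_n+O(\Delta_n).$$

In particular, $R_{n+1}\le KR_n$. For $j=n,n+1$ we also have

$$r_j=k_jv_j+O(\Delta_n),\qquad d_j=(1-k_j)v_j+O(\Delta_n),$$

and

$$\big\langle2(x_j-\bar x)+2d_j+(1+\nu_j)r_j,\ r_j\big\rangle=-S_j=O(\Delta_n^2).$$

Substituting and dividing by $k_j$, we obtain

$$2\langle x_j-\bar x,v_j\rangle+(2-k_j+\chi_j)\|v_j\|^2=O(R_n\Delta_n),\qquad j=n,n+1.\tag{3.16}$$

The two expressions for $d_{n+1}$ show that $v_{n+1}=\rho_nv_n+O(\Delta_n)$, where $\rho_n=\hat m_n/(1-k_{n+1})$ is bounded above and away from zero. Divide (3.16) for $j=n+1$ by $\rho_n$, and subtract (3.16) for $j=n$. The inner products with $x_n-\bar x$ cancel, leaving

$$\Theta_n\|v_n\|^2=O(R_n\Delta_n),\qquad\Theta_n=2\hat a_n+\rho_n(2-k_{n+1}+\chi_{n+1})-2+k_n-\chi_n.$$

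Now $\rho_n(2-k_{n+1}+\chi_{n+1})\ge\hat m_n(2+c_{n+1})$ and $\chi_n\le F_n+\sigma_n$. Also $A_n\ge\hat a_n+\hat m_n\hat\pi_{n+1}=\hat\pi_n$. Therefore

$$\Theta_n\ge\hat m_n-1+(1-\hat\mu_n)A_n-\sigma_n\ge\hat m_n-1+\hat a_n-\sigma_n\ge\kappa/2.$$

This proves (3.15). By Young's inequality,

$$K_1U_n\|v_n\|^2\le\frac{\kappa_3}{2}\Delta_n^2+KU_n^2\Psi_n.\tag{3.17}$$

*Step 4: the viscosity term.* We show that

$$K_1\alpha_nY_n\le\frac{\kappa_3}{2}\Delta_n^2+o(\alpha_n)(1+\Psi_n).\tag{3.18}$$

In the spirit of Maingé [10], we use demiclosedness only at indices where little energy is lost. Let $\mathcal N$ be the set of $n$ with $K_1\alpha_nY_n>\kappa_3\Delta_n^2/2$. We may assume that $\mathcal N$ is infinite, and must prove $Y_n=o(1+\Psi_n)$ along it.

Since $Y_n\le K(1+\Psi_n)$, we have $\Delta_n=o(1+R_n)$ along $\mathcal N$. By (3.15) and $\|r_n-k_nv_n\|\le K\Delta_n$, the norms of $v_n,r_n,d_n$ are $o(1+R_n)$ there too. This handles the first term of $Y_n$.

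Suppose that $\langle G\bar x,\bar x-x_n\rangle\ge c(1+\Psi_n)$ along a subsequence of $\mathcal N$, with $c>0$. The left side is at most $KR_n$, so $R_n$ is bounded along this subsequence. Passing to a further subsequence, we get $x_n\rightharpoonup x^*\in C$ and $v_n,r_n,d_n\to0$. Hence $\|y_n-\bar x\|^2-\|z_n-\bar x\|^2\to0$. By Lemma 3.1, (A1) and (A2),

$$u_n-y_n\to0,\qquad u_n-Tu_n\to0,\qquad y_n-p_n\to0,$$

where $p_n=\operatorname{prox}_{\gamma_nh}(y_n-\gamma_n\nabla g(y_n))$. Thus $x^*\in\hat F(T)=F(T)$. Moreover, the vectors

$$\gamma_n^{-1}(y_n-p_n)+\nabla g(p_n)-\nabla g(y_n)\in\partial(g+h)(p_n)$$

tend to zero, so $x^*\in\Omega$. Hence $x^*\in\Gamma$ and $\langle G\bar x,\bar x-x^*\rangle\ge c$. This contradicts the definition of $\bar x$ and proves (3.18).

*Step 5: conclusion.* Inserting (3.17) and (3.18) into (3.14) gives

$$E_{n+1}\le\big(1-2(\tau-\xi)\alpha_n+KU_n^2+o_n\big)E_n+o_n.$$

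By Lemma 2.2, $E_n\to0$. Therefore $x_n\to\bar x$.

**(i) implies (iii).** Suppose that (iii) fails for some $\eta>0$. We construct the run described in the theorem. By Lemma 3.2(a), deleting the entries with indices $1$ and $2$ from a maximizer changes the functional in (3.3) by $O(1)$. So the supremum in (iii) remains infinite when restricted to $M\ge3$. Fix

$$0<\tau\le\min\{\kappa,\ \kappa_2,\ \kappa_2\eta/K_0\}.$$

Then the numbers $|x_{N+2}|$ supplied by Lemma 3.4, for $3\le M\le N$, are unbounded.

*Step 1: growth in the presence of an anchor.* Consider (3.7) with $x_0=x_1=p=1$. The solution stays equal to $1$ as long as $\omega_n=1$. Use this multiplier for $n<M-2$, and let $(\omega_{M-2},\omega_{M-1})$ be one of $(1,1)$, $(1,0)$, $(0,1)$. The resulting pairs $(x_{M-1},x_M)$ are

$$(1,1),\qquad(1,\,1-l_{M-1}),\qquad(1-l_{M-2},\,O(1)),$$

where $l_n=\lambda_n(a_n-\tau\alpha_n)\ge\kappa^2/2$. Thus $(1,1)$ is a linear combination, with bounded coefficients, of the differences of these pairs.

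Continue with the multipliers of Lemma 3.4. The map $(x_{M-1},x_M)\mapsto x_{N+2}$ is affine, and its linear part sends $(1,1)$ to the number $X$ estimated in that lemma. Hence one of the three choices gives $|x_{N+2}|\ge|X|/K$.

By scaling, we obtain the following. For each $k\ge1$, there is a finite list of multipliers which takes the solution of (3.7) with $x_0=x_1=p=2^{-k}$ to a point of modulus at least $k$.

*Step 2: return to zero.* Let $\epsilon\in(0,\kappa/2]$ be small, and put $\omega_n^\circ=1-\epsilon/\lambda_n\in[0,1-\epsilon]$. We claim that every solution of (3.7) with $\omega_n-\omega_n^\circ\to0$ tends to zero. Put $d_n=y_n-x_n$ and $Z_n=x_n+\pi_nd_n$, so that $y_n=Z_n-(\pi_n-1)d_n$. Up to errors $o(1)(1+|Z_n|+|d_n|)$, we have

$$Z_{n+1}=Z_n-\epsilon\pi_ny_n,\qquad d_{n+1}=m_n(d_n-\epsilon y_n).$$

Since $\pi_n\ge1+\kappa$ and $m_n\le1-\kappa$, a sufficiently small $\epsilon$ gives

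$$|Z_{n+1}|+|d_{n+1}|\le(1-\epsilon\kappa+o(1))(|Z_n|+|d_n|)+o(1).$$

The claim follows.

*Step 3: the orbit.* Let $H=\ell^2(\{0,1,2,\dots\};\mathbb C)$, regarded as a real Hilbert space, and let $x_0=x_1=p=(2^{-k})_{k\ge0}$. We run (3.7) in each coordinate. In coordinate $k\ge1$, use the $k$-th list from Step 1 and then the multipliers $\omega_n^\circ$.

In coordinate $0$, choose the $n$-th multiplier within $\epsilon/(2n)$ of $\omega_n^\circ$ so that

$$y_{n+1}^{(0)}\notin\{0,y_1^{(0)},\dots,y_n^{(0)}\}.$$

This is possible by induction, since $y_{n+1}^{(0)}$ is an affine function of the multiplier with slope $(1+b_{n+1})l_ny_n^{(0)}\ne0$.

Let $T_n$ be the diagonal operator formed by the multipliers at time $n$. Then $\|T_n\|\le1$, so the iterates lie in $H$. By Step 1, $\{x_n\}$ is unbounded. Coordinate $0$ shows that the points $y_n$ are distinct and nonzero, and that $T_ny_n\ne y_n$. By Step 2, each coordinate of $y_n$ tends to zero, so $\{y_n\}$ has no nonzero strong cluster point.

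*Step 4: the mapping.* We can therefore choose pairwise disjoint closed balls $\mathcal B_n$ with centres $y_n$ and radii $\rho_n\to0$, none of which contains $0$. They form a locally finite family in $H\setminus\{0\}$. Define

$$Tx=\Big(1-\frac{\|x-y_n\|}{\rho_n}\Big)T_nx\quad\text{for }x\in\mathcal B_n,\qquad Tx=0\quad\text{elsewhere}.$$

Then $\|Tx\|\le\|x\|$, the mapping $T$ is continuous, and $Ty_n=T_ny_n$.

Let $v_j\rightharpoonup v$ and $v_j-Tv_j\to0$. After passing to a subsequence, one of three cases occurs.

- All $v_j$ lie outside the balls. Then $v=0$.
- All $v_j$ lie in one ball $\mathcal B_n$. Since $\|v_j\|-\|Tv_j\|\ge\|v_j\|\|v_j-y_n\|/\rho_n$, we get $v_j\to y_n$. Then $T_ny_n=y_n$, which is impossible.
- We have $v_j\in\mathcal B_{n_j}$ with $n_j\to\infty$. For each $k$ and all large $j$, $|(Tv_j)^{(k)}|\le(1-\epsilon/2)|v_j^{(k)}|$. Hence $v_j^{(k)}\to0$, and $v=0$.

Thus $\hat F(T)=F(T)=\{0\}$, and $T$ is $0$-demimetric. Take

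$$C=H,\qquad g=h=0,\qquad B=\tau I,\qquad\xi=\tau/4,\qquad f\equiv4p,$$

and let $L=\gamma_n=1$, $w_n=1/2$, $\lambda_n=1/(1+\nu_n)$, $\theta_n=1-a_n$, $\beta_n=b_n$. Then $u_n=y_n$, and (1.3) generates the orbit of Step 3. Condition (A4) holds because $(1-\lambda_n)/\lambda_n=\nu_n$, and the other four conditions are immediate. The run is admissible and unbounded, so (i) fails. □

We record three consequences. The first describes the bounds that are safe for all viscosity sequences at once.

**Corollary 3.6.** *Let the bounds satisfy (3.1). Statement (i) of Theorem 3.5 holds for every $\{\alpha_n\}$ satisfying (C1) if and only if there is a square-summable Hardy potential. This happens if and only if $\sup_N\Lambda(1,N)<\infty$.*

**Proof.** The last two conditions are equivalent by Lemma 3.2, and they imply (ii) for every $\{\alpha_n\}$. If they fail, choose $0=N_0<N_1<\cdots$ with $N_k-N_{k-1}\ge k$ and $\Lambda(1,N_k)\ge k^2$. Put $\alpha_n=1/(N_k-N_{k-1})$ for $N_{k-1}<n\le N_k$. Then (C1) holds and (iii) fails. □

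Next, let $a\in(0,1]$ and $\nu>0$. The equation

$$(1+m)(a+m-1)=\nu(1-m)^2\tag{3.19}$$

has exactly one root $m_*\in(1-a,1)$. Put $\beta_*=\beta_*(a,\nu)=m_*/a$. For $a=1$, this is the endpoint excluded in (1.4). In particular, $\beta_*(1,1)=1/3$.

**Corollary 3.7.** *Let $a_n\equiv a$, $\nu_n\equiv\nu$ and $b_n=\beta_*+\epsilon_n$, where $\epsilon_n\ge0$ and $\sup_nab_n<1$.*

(a) *If $\{\epsilon_n^2\}$ is negligible, every admissible run converges strongly to $\bar x$. This applies when $\sum\epsilon_n^2<\infty$ and when $\epsilon_n=o(\sqrt{\alpha_n})$.*

(b) *If $\{\epsilon_n\}$ is nonincreasing and $\{\epsilon_n^2\}$ is not negligible, some admissible run with $\beta_n=b_n$ is unbounded. This applies to $\epsilon_n=c\sqrt{\alpha_n}$, $c>0$, when $\{\alpha_n\}$ is nonincreasing.*

**Proof.** Condition (3.1) holds. If $\epsilon_n\equiv0$, then $\pi_n=\pi_*:=a/(1-m_*)$ and $\mu_n=m_*$, while (3.19) gives $e_n=\nu(1-m_*)^2$. The form $Q$ is then

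$$Q_*(\varphi)=\pi_*\nu m_*\sum_{n\ge1}(\varphi_n-\varphi_{n-1})^2\ge0,\qquad\varphi_0=0.$$

(a) In general,

$$\pi_n-\pi_*=a\epsilon_{n+1}\pi_{n+1}+m_*(\pi_{n+1}-\pi_*).\tag{3.20}$$

Hence $0\le\pi_n-\pi_*\le K\tilde\epsilon_n$, where $\tilde\epsilon_n=\sum_{j\ge0}m_*^j\epsilon_{n+j}$. The $n$-th summand in the definition of $Q$ therefore differs from its value for $\epsilon\equiv0$ by $O(\tilde\epsilon_n(\varphi_n^2+\varphi_{n-1}^2))$. So $W_n=K(\tilde\epsilon_n+\tilde\epsilon_{n+1})$ is a Hardy potential, and its square is negligible by (2.3).

(b) We have $\mu_n\ge m_*$, and so $e_n\ge\nu(1-m_*)^2+am_*\epsilon_{n+1}$. Take $\varphi_n=s\sqrt{\epsilon_{n+1}}$ on $[M,N]$, with $s^2=am_*/2$. For $M<n\le N$, the number

$$\varphi_n-m_{n-1}\varphi_{n-1}=(1-m_{n-1})\varphi_n-m_{n-1}(\varphi_{n-1}-\varphi_n)$$

is a difference of two nonnegative terms. Its square is thus at most $(1-m_*)^2\varphi_n^2+(\varphi_{n-1}-\varphi_n)^2$. By monotonicity, the squared increments have a bounded sum. The terms of $Q$ with $n=M$ and $n=N+1$ are bounded too. Consequently

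$$\Lambda(M,N)\ge\frac{(am_*)^2}{4}\sum_{n=M}^N\epsilon_{n+1}^2-K,$$

and (iii) fails. □

For example, let $\alpha_n=n^{-p}$ with $0<p\le1$, and let $b_n=\beta_*+cn^{-q}$ with $q\ge0$ and $0<c<1/a-\beta_*$. Then all admissible runs converge strongly if and only if $q>p/2$.

**Corollary 3.8.** *Let a run satisfy (C1), (A1), (A2) and $\limsup\theta_n<1$. Then $x_n\to\bar x$ in each of the following cases:*

(a) *condition (C2) holds;*

(b) *$\liminf\theta_n\ge1/2$, and $\{\beta_n\}$ is an arbitrary sequence in $[0,1]$.*

**Proof.** By (3.11), condition (A4) holds with a constant $\nu>0$. We apply Corollary 3.7(a) with $\epsilon_n\equiv0$. In case (a), take $a=1$; then (C2) implies (A5). In case (b), take $a>1/2$ so close to $1/2$ that $(1+a)(2a-1)<\nu(1-a)^2$. Then (A3) holds and $m_*>a$, so $\beta_*>1$. □

**Remark 3.9.** Corollary 3.8(a) recovers [9, Theorem 3.2], with wider ranges for $\xi$, $w_n$ and $\gamma_n$, under the additional hypothesis $\limsup\theta_n<1$. Some restriction on $\theta_n$ is needed, although none is listed in [9] beyond $\theta_n\in(0,1)$. Indeed, let $H=C=\mathbb R$, $B=I$, $\xi f\equiv1$ and $\theta_n=1-\alpha_n$. Then (1.3) becomes $x_{n+1}=\alpha_n+(1-\alpha_n)x_n$, and $x_n\to1$ whatever $\Gamma$ is.

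**Remark 3.10.** Theorem 3.5 is exact for the class of runs described by (A1)–(A5), with bounds satisfying (3.1). A narrower class may tolerate more inertia, as happens for pure minimization [15]. We also do not claim that the value of $\nu_n$ given by (3.11) leads to the largest possible inertia for each prescribed choice of $w_n,\gamma_n,\lambda_n$.

## 4. Application and example

### 4.1 Application to the proximal split feasibility problem

Let $A\colon H\to H_2$ be a nonzero bounded linear operator into a real Hilbert space $H_2$. Let $h$ and $h_2$ be proper, convex and lower semicontinuous on $H$ and $H_2$ respectively. The problem of Moudafi and Thakur [14] is to find a point of

$$\Sigma=\{x\in\operatorname{argmin}h:\ Ax\in\operatorname{argmin}h_2\}.$$

**Theorem 4.1.** *Let $C,T,f,B,\xi$ be as in Section 3, with $\Gamma=C\cap\Sigma\cap F(T)\ne\emptyset$. In (1.3), replace $\nabla g$ by $A^*(I-\operatorname{prox}_{h_2})A$, and put $L=\|A\|^2$. Assume (C1), (A1)–(A3) and (3.11), with $a_n\equiv a\in(0,1]$ and $\nu_n\equiv\nu>0$. If*

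$$0\le\beta_n\le\beta_*(a,\nu)+o(\sqrt{\alpha_n}),$$

*then $\{x_n\}$ converges strongly to the point $\bar x=P_\Gamma(I-B+\xi f)\bar x$.*

**Proof.** The function $g(x)=\min_y\{h_2(y)+\frac12\|Ax-y\|^2\}$ is convex, and its gradient $A^*(I-\operatorname{prox}_{h_2})A$ is $\|A\|^2$-Lipschitz [4]. We have $g(x)\ge\min h_2$, with equality exactly when $Ax\in\operatorname{argmin}h_2$. Since $\Sigma\ne\emptyset$, it follows that $\Omega=\Sigma$. Apply Corollary 3.7(a), with $\epsilon_n=(\beta_n-\beta_*)_+$ for large $n$ and $\epsilon_n=0$ otherwise. □

### 4.2 An example with sparse excess inertia

The criterion depends on where the excess inertia is placed, as well as on its size. For a nonincreasing excess, Corollary 3.7 shows that convergence for all viscosity sequences is decided by the sum of its squares. In the next example it is decided by the sum of its cubes.

**Example 4.2.** Let $a_n=\nu_n=1$, $q>0$ and $\rho_k=\frac13k^{-q}$. Put $b_n=\frac13+\rho_k$ if $n=2^k$ with $k\ge1$, and $b_n=\frac13$ otherwise. Then statement (i) of Theorem 3.5 holds for every $\{\alpha_n\}$ satisfying (C1) if and only if $q>1/3$.

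To prove this, put $V_n=\pi_n-\frac32$. Using $\pi_n=1+m_n\pi_{n+1}$, we find

$$Q(\varphi)=\frac12\sum_n(\varphi_n-\varphi_{n-1})^2-2\sum_nV_n\varphi_n\varphi_{n+1}.$$

By (3.20), $V_{2^k-1}\ge\rho_k$, and $0\le V_n\le K\rho_k3^{\,n-2^k}$ for $2^{k-1}\le n<2^k$.

*Case (i): $q>1/3$.* Let $c>0$ be small. For large $k$, let $J_k$ be the interval of $l_k=\lfloor c/\rho_k\rfloor$ integers ending at $2^k$. These intervals are disjoint. The terms $2V_n\varphi_n\varphi_{n+1}$ with $n,n+1\in J_k$ add up to at most

$$K\rho_k\max_{J_k}\varphi_n^2\le\frac{2K\rho_k}{l_k}\sum_{J_k}\varphi_n^2+2K\rho_kl_k\sum_{J_k}(\varphi_n-\varphi_{n-1})^2.$$

If $4Kc\le1$, the last term is absorbed by the positive part of $Q$. The first term requires a potential of size $O(\rho_k^2)$ on $J_k$, whose squares sum to $O(\rho_k^3)$.

Bound each remaining term by $V_n(\varphi_n^2+\varphi_{n+1}^2)$. In the $k$-th dyadic block, the squares of these $V_n$ sum to $O(\rho_k^2\,9^{-l_k})=O(\rho_k^3)$. Since $\sum\rho_k^3<\infty$, there is a square-summable Hardy potential, and Corollary 3.6 applies.

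*Case (ii): $q\le1/3$.* Consider $\varphi_n=s\rho_k\big(1-\rho_k|n-2^k|/4\big)_+$ for large $k$. It satisfies

$$\frac12\sum_n(\varphi_n-\varphi_{n-1})^2\le\frac{s^2\rho_k^3}{4},\qquad2\sum_nV_n\varphi_n\varphi_{n+1}\ge s^2\rho_k^3,\qquad\sum_n\varphi_n^4\le Ks^4\rho_k^3.$$

For a small fixed $s$, the functional in (3.3) is therefore at least $s^2\rho_k^3/2$ at this sequence. For large $k$ the supports are separated, so these contributions add. Since $\sum\rho_k^3=\infty$, we get $\Lambda(1,N)\to\infty$. By Corollary 3.6, statement (i) fails for some viscosity sequence.
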